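# A Short Convergence Proof for Distributed Observers With Unknown Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the distributed unknown input observer of Yang, Barboni, Rezaee, and Parisini for continuous-time linear time-invariant systems. Their main result guarantees convergence on a connected undirected graph under a rank condition at each node and a joint detectability condition. We give a short proof under the same hypotheses. Feasibility of the design inequality follows from one separating hyperplane, with no detectability decomposition, pole placement, or Lyapunov equation. Two assertions in the arXiv version of that work are false, and we give counterexamples to both: the bound on the coupling gain has a wrong sign, and the joint detectability condition is not necessary. We prove the corrected bound. We also show that, on a connected undirected graph, an observer of the proposed form exists if and only if the rank conditions hold and the nodes have no common undetectable eigenpair.

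## 1 Introduction

Large plants are often monitored by sensors that can compute and communicate, although none of them sees enough to recover the state. In the *distributed estimation problem*, each sensor runs its own observer and exchanges estimates with its neighbours, and every estimate must converge to the full state.

When all inputs are known, Luenberger-type solutions are given in [2] and [3]. In [1], Yang, Barboni, Rezaee, and Parisini combine this approach with the observer of [4] to obtain a distributed unknown input observer (DUIO), in which each node knows only part of the input. Cao and Wang [5] reach the same sufficient condition with a different coupling gain. A shorter argument is given in [6] under the stronger assumption that one node is detectable on its own. The local rank condition is relaxed in [7] and [8] by means of other observers. Necessary and sufficient conditions are given in [8] for a discontinuous design, and in [9] for discrete-time observers with augmented states. In [10], the nodes may share directions that none of them can reconstruct, but the unknown inputs are generated by feedback.

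The proofs in [1–3, 5, 7, 8] share one method. The state space is split at every node, the locally recoverable part is stabilized, and the pieces are reassembled across the network. We show that this is not needed for the result of [1], which consists of a stability theorem, a feasibility theorem, and an existence theorem. Our contributions are as follows.

- We prove that joint detectability makes the linear matrix inequality (LMI) of [1] feasible, by a single separation argument (Theorem 2). With a brief Lyapunov estimate (Theorem 1), this gives the existence of a DUIO under exactly the hypotheses of [1] (Theorem 3).
- We show that two assertions of [1] cannot be proved as printed. The gain bound in its Theorem 1 needs a change of sign (Example 1). The necessity of joint detectability in its Theorem 3 is false (Example 2).
- We give the correct necessary and sufficient condition for this observer on connected undirected graphs (Theorem 4).

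More precisely, the simplified proof consists of Theorems 1–3. Theorem 4 is a separate addition that repairs the converse. All references to [1] concern the arXiv version of October 2021, and we make no claim about the journal version.

The use of separating hyperplanes for Lyapunov inequalities is classical [11, 12]. What we add is the observation that one dual matrix serves all nodes and yields a vector that none of them can detect. The proof of Theorem 1 condenses the Schur complement argument of [1].

Section 2 fixes the notation and Section 3 states the problem. The proofs are in Section 4, the counterexamples in Section 5, and the conclusions in Section 6.

## 2 Preliminaries

### 2.1 Notation

Let $\mathbb C^+=\{s:\operatorname{Re}s\ge0\}$. We write $|\cdot|$ for the 2-norm, $\dagger$ for the pseudoinverse, $\otimes$ for the Kronecker product, and $\mathbf 1_N$ for the all-ones vector. The undetectable subspace $\mathscr{UD}(C,A)$ consists of the real vectors $v$ such that $CA^kv=0$ for all $k\ge0$ and $v$ has no component in the stable spectral subspace of $A$.

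### 2.2 Graph Theory

The communication graph has nodes $\mathbf N=\{1,\dots,N\}$ with $N\ge2$, adjacency matrix $[a_{ij}]$, and Laplacian $\mathcal L$. Put $J=\mathbf 1_N\otimes I_n$. For a connected undirected graph, $\mathcal L\otimes I_n$ is positive semidefinite with kernel $\operatorname{Im}J$. Its smallest positive eigenvalue is $\lambda_2(\mathcal L)$.

## 3 Problem Statement

Consider the system

$$\dot x=Ax+Bu+Dw,\qquad y_i=C_ix,\quad i\in\mathbf N, \tag{1}$$

with $x\in\mathbb R^n$. Node $i$ knows $y_i$ and a subvector $u_i$ of $u$. The other entries of $u$, together with the disturbance $w$, form the vector $\acute w_i$, so that $Bu+Dw=B_iu_i+\bar B_i\acute w_i$. The standing assumptions are those of [1].

**Assumption 1.** Each $\bar B_i$ has full column rank.

**Assumption 2.** Except in Section 4.2, the graph is fixed, undirected, and connected.

Node $i$ runs the observer

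$$\dot z_i=N_iz_i+M_iB_iu_i+L_iy_i+\chi P_i^{-1}\sum_{j=1}^N a_{ij}(\hat x_j-\hat x_i),\qquad \hat x_i=z_i+H_iy_i, \tag{2}$$

whose matrices and scalar gain $\chi$ are to be designed. Let $e_i=x-\hat x_i$, and let $e$ be the stack of the $e_i$.

**Definition 1.** The observers (2) form a DUIO if $e(t)\to0$ for all initial states and all inputs $u,w$.

## 4 Distributed Unknown Input Observer Design

### 4.1 Fundamental Results for Undirected Networks

Put $T_i=I_n-H_iC_i$ and $E_i=T_iA-N_iT_i-L_iC_i$. For any choice of parameters, the error satisfies (see the Appendix)

$$\dot e=\mathcal Fe+g,\qquad g_i=E_ix+(T_i-M_i)B_iu_i+T_i\bar B_i\acute w_i, \tag{3}$$

where $\mathcal F=\operatorname{diag}(N_i)-\chi\operatorname{diag}(P_i^{-1})(\mathcal L\otimes I_n)$. Define

$$U_i=\bar B_i(C_i\bar B_i)^\dagger,\qquad V_i=I-C_i\bar B_i(C_i\bar B_i)^\dagger,\qquad A_i=(I_n-U_iC_i)A.$$

The two conditions of [1] are the following.

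- **(i)** $\operatorname{rank}(C_i\bar B_i)=\operatorname{rank}(\bar B_i)$ for all $i\in\mathbf N$.
- **(ii)** $\bigcap_{i=1}^N\mathscr{UD}(C_i,A_i)=0$ (extensive joint detectability).

Under (i), $U_iC_i\bar B_i=\bar B_i$ and $V_iC_i\bar B_i=0$. Hence, for arbitrary $Y_i$ and $K_i$, the choice

$$H_i=U_i+Y_iV_i,\quad M_i=T_i,\quad N_i=T_iA-K_iC_i,\quad L_i=K_i+N_iH_i \tag{4}$$

from [1, 4] gives $T_i\bar B_i=0$ and $E_i=0$, and therefore $g=0$.

Let $\Lambda_i=P_iN_i+N_i^\top P_i$. With $\bar Y_i=P_iY_i$ and $\bar K_i=P_iK_i$, we have

$$P_iN_i=P_iA_i-\bar Y_iV_iC_iA-\bar K_iC_i .$$

Thus

$$S:=\sum_{i=1}^N\Lambda_i\prec0,\qquad P_i\succ0, \tag{5}$$

is an LMI in $(P_i,\bar Y_i,\bar K_i)$. Given a solution, set

$$\Lambda=\operatorname{diag}(\Lambda_i),\qquad \Lambda_P=J^\top\Lambda,\qquad \Delta=\Lambda-\Lambda_P^\top S^{-1}\Lambda_P .$$

**Theorem 1 (Stability).** *Let Assumptions 1 and 2 and condition (i) hold. If the parameters satisfy (4), (5), and*

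$$\chi>\frac{|\Delta|}{2\lambda_2(\mathcal L)}, \tag{6}$$

*then (2) is a DUIO, and $e$ converges exponentially.*

**Proof.** Since $\Lambda_PJ=S$, we have $\Delta J=0$. So the symmetric matrix $\Delta$ vanishes on the kernel of $\mathcal L\otimes I_n$, which gives $\Delta\preceq\frac{|\Delta|}{\lambda_2(\mathcal L)}\,\mathcal L\otimes I_n$. For $V=\sum_ie_i^\top P_ie_i$, it follows that

$$\dot V=e^\top(\Lambda-2\chi\,\mathcal L\otimes I_n)e\ \le\ (\Lambda_Pe)^\top S^{-1}(\Lambda_Pe)-\Big(2\chi-\frac{|\Delta|}{\lambda_2(\mathcal L)}\Big)e^\top(\mathcal L\otimes I_n)e .$$

Both terms on the right are nonpositive. If the second is zero, then $e=J\omega$ for some $\omega$. The first then equals $\omega^\top S\omega$, which is negative unless $e=0$. Hence $\dot V$ is negative definite. ∎

**Remark 1.** The bound in [1] has $\Lambda+\Lambda_P^\top S^{-1}\Lambda_P$ in place of $\Delta$. Example 1 shows that this version is false, and that equality cannot be allowed in (6).

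**Theorem 2 (Feasibility).** *If (ii) holds, then the LMI (5) is feasible, even with all $\bar Y_i=0$.*

**Proof.** Suppose it is not. As $P_i\succ0$ and $\bar K_i$ vary, with $\bar Y_i=0$, the matrices $S$ form a convex cone disjoint from the cone of negative definite matrices. Two disjoint nonempty convex cones in a finite-dimensional space are separated by a hyperplane through the origin. So there is a symmetric $Z\ne0$ with

$$\operatorname{tr}(ZS)\ge0\ge\operatorname{tr}(ZQ)$$

for all these $S$ and all $Q\prec0$. The second inequality gives $Z\succeq0$. The first reads

$$\sum_i\operatorname{tr}\big(P_i(A_iZ+ZA_i^\top)\big)-2\sum_i\operatorname{tr}(\bar K_iC_iZ)\ge0 .$$

It holds for all $\bar K_i$ and, by continuity, for all $P_i\succeq0$. Therefore

$$C_iZ=0,\qquad A_iZ+ZA_i^\top\succeq0\qquad\text{for all }i. \tag{7}$$

Choose $v\ne0$ with $vv^\top\preceq Z$. Fix $i$ and put $\xi(t)=\exp(A_it)v$. By (7), the matrix $\exp(A_it)Z\exp(A_i^\top t)$ is nondecreasing in $t$, so

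$$\xi(t)\xi(t)^\top\preceq\exp(A_it)Z\exp(A_i^\top t)\preceq Z\qquad\text{for }t\le0 .$$

Hence, for $t\le0$, the trajectory $\xi$ is bounded and satisfies $C_i\xi=0$. Differentiating at $t=0$ gives $C_iA_i^kv=0$ for all $k$. Moreover, $v$ has no stable component, since such a component would be unbounded as $t\to-\infty$. Thus $v\in\mathscr{UD}(C_i,A_i)$ for every $i$, which contradicts (ii). ∎

**Theorem 3 (Existence).** *Under Assumptions 1 and 2, if (i) and (ii) hold, then a DUIO of the form (2) exists. Every solution of (5) provides one through (4) and (6).*

**Proof.** Theorem 2 gives a solution of (5), and Theorem 1 applies to every solution. ∎

This completes the simplified proof. It uses none of the lemmas of [1] and no stabilizability result. The gains are computed by solving (5), just as in [1].

We now turn to the converse. The argument in [1] takes the intersection in (ii), if nontrivial, to contain a common eigenvector of the $A_i$. However, an intersection of subspaces that are invariant under different matrices need not be invariant. The correct condition is the following.

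- **(ii′)** There are no $s\in\mathbb C^+$ and nonzero $v\in\mathbb C^n$ such that $A_iv=sv$ and $C_iv=0$ for all $i\in\mathbf N$.

Condition (ii) implies (ii′), because the real and imaginary parts of such a $v$ lie in every $\mathscr{UD}(C_i,A_i)$. The two are equivalent when all $A_i$ coincide, since the intersection is then invariant. They are not equivalent in general.

In the next proof, $C$ is the stack of the $C_i$. We use the Hautus test [13]: $(C,F)$ is detectable if and only if $Fv=sv$, $Cv=0$, and $s\in\mathbb C^+$ imply $v=0$. In that case, $F-GC$ is Hurwitz for some real $G$. Step 1 below is in the spirit of Heymann's lemma [14], and Step 3 is a linear instance of the blended dynamics principle [15]. Both are proved directly.

**Theorem 4 (Exact existence condition).** *Under Assumptions 1 and 2, a DUIO of the form (2) exists if and only if (i) and (ii′) hold. Necessity holds for arbitrary parameters with $P_i$ invertible. For sufficiency, one can use (4) with $P_i\succ0$.*

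**Proof.** *(Necessity)* Let (2) be a DUIO. Since $z(0)$ is free, $e(0)$ is arbitrary along any plant trajectory. The zero trajectory shows that $\mathcal F$ is Hurwitz.

By linearity, we may use complex trajectories. Suppose that $(x,u,w)$ is proportional to $\exp(st)$ with $s\in\mathbb C^+$. Then $\exp(st)(sI-\mathcal F)^{-1}g(0)$ solves (3) and must tend to zero. So $g=0$ along every such trajectory.

Apply this with arbitrary $u(0)$ and $w(0)$, a large real $s$, and

$$x(0)=(sI-A)^{-1}\big(Bu(0)+Dw(0)\big).$$

Letting $s\to\infty$ shows that $(T_i-M_i)B_iu_i+T_i\bar B_i\acute w_i=0$ for all input values. Thus $g_i=E_ix$ and $T_i\bar B_i=0$. The latter says that $\bar B_i=H_iC_i\bar B_i$, which gives (i).

Now let $(s,v)$ violate (ii′). Then $Av-sv=U_iC_iAv\in\operatorname{Im}\bar B_i$. So $x=\exp(st)v$ is a plant trajectory for an input proportional to $\exp(st)$, and hence $E_iv=0$ for all $i$. Since $T_iv=v$ and $T_iAv=sv$, this means $N_iv=sv$. Therefore $\mathcal FJv=sJv$, which is impossible because $\mathcal F$ is Hurwitz.

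*(Sufficiency)* If $C=0$, then $A_i=A$ for all $i$, so (ii) holds and Theorem 3 applies. Assume $C\neq0$ and use (4) with $Y_i=0$, so that $N_i=A_i-K_iC_i$.

*Step 1: choice of $P_i$.* Let $\mathbb F$ be the countable field generated by the entries of all $A_i$ and $C_i$. Choose $P_i\succ0$ whose $\nu=Nn(n+1)/2$ entries on and above the diagonal are algebraically independent over $\mathbb F$. This can be done near $P_i=I_n$ one entry at a time, since each choice must avoid only countably many values. With $P=\sum_iP_i$, we claim that $(C,P^{-1}\sum_iP_iA_i)$ is detectable.

Otherwise, there are $s\in\mathbb C^+$ and $v\ne0$ with

$$Cv=0,\qquad \sum_iP_i\eta_i=0,\qquad\text{where }\eta_i=(sI-A_i)v. \tag{8}$$

The kernel of $C$ has a basis of at most $n-1$ vectors with entries in $\mathbb F$. Scale $v$ so that one of its coordinates in this basis is $1$. Then $s$ and all entries of the $\eta_i$ lie in a field generated over $\mathbb F$ by at most $n-1$ numbers.

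By (ii′), some $\eta_j$ has a nonzero entry, say the $k$th. We can therefore solve (8) for the $k$th column of $P_j$: row $l\ne k$ of the sum determines $(P_j)_{lk}$, and row $k$ then determines $(P_j)_{kk}$. Hence all $\nu$ entries lie in a field generated over $\mathbb F$ by at most $(\nu-n)+(n-1)=\nu-1$ numbers. Such a field has transcendence degree less than $\nu$, which is a contradiction.

*Step 2: choice of $K_i$.* By Step 1, there are $G_i$ such that $P^{-1}\sum_iP_iA_i-\sum_iG_iC_i$ is Hurwitz. With $K_i=P_i^{-1}PG_i$, this matrix equals $P^{-1}\sum_iP_iN_i$.

*Step 3: choice of $\chi$.* We claim that $\mathcal F$ is Hurwitz for all large $\chi$. Put $\mathcal P=\operatorname{diag}(P_i)$ and $\mathcal N=\operatorname{diag}(N_i)$. If the claim fails, there are $\chi_k\to\infty$, $s_k\in\mathbb C^+$, and unit vectors $\zeta_k$ with

$$s_k\mathcal P\zeta_k+\chi_k(\mathcal L\otimes I_n)\zeta_k=\mathcal P\mathcal N\zeta_k. \tag{9}$$

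Multiply on the left by $\zeta_k^*$. Since $\operatorname{Re}s_k\ge0$ and $\mathcal L\succeq0$, we get $|s_k|\lambda_{\min}(\mathcal P)\le|\mathcal P\mathcal N|$. So a subsequence of $(s_k,\zeta_k)$ converges to some $(s,\zeta)$ with $s\in\mathbb C^+$ and $|\zeta|=1$.

Dividing (9) by $\chi_k$ and passing to the limit gives $\zeta=Jv$ with $v\neq0$. Multiplying (9) by $J^\top$ removes the Laplacian, and the limit is $sPv=\sum_iP_iN_iv$. This contradicts Step 2. ∎

**Remark 2.** Under (i), $\operatorname{Ker}(I_n-U_iC_i)=\operatorname{Im}\bar B_i$. Also, $C_iv=0$ implies $(sI-A_i)v=(I_n-U_iC_i)(sI-A)v$. So (ii′) says that no $s\in\mathbb C^+$ and $v\ne0$ satisfy

$$Cv=0,\qquad (sI-A)v\in\bigcap_{i=1}^N\operatorname{Im}\bar B_i .$$

This is strong detectability [16] of the centralized system that has all the outputs and whose unknown input directions are those common to all nodes.

### 4.2 Extension to Switching Topologies or Directed Networks

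The proof of Theorem 1 uses only that $\mathcal L$ is symmetric and positive semidefinite with kernel spanned by $\mathbf 1_N$. The two extensions in [1] therefore follow, with corrected bounds. In both, we assume Assumption 1, (i), (4), and (5).

Suppose first that the graph switches among finitely many connected undirected graphs, all with $\lambda_2\ge c>0$. If $\chi>|\Delta|/(2c)$, then $V$ is a common strict Lyapunov function, and $e\to0$.

Suppose next that the graph is fixed, directed, and strongly connected. By the Perron–Frobenius theorem, there is a positive vector $\rho$ with $\rho^\top\mathcal L=0$. Multiply the consensus term of Node $i$ by $\rho_i$, and put $R=\operatorname{diag}(\rho_i)$ and $\hat{\mathcal L}=R\mathcal L+\mathcal L^\top R$. Then

$$\dot V=e^\top(\Lambda-\chi\hat{\mathcal L}\otimes I_n)e,$$

and $\hat{\mathcal L}$ is the Laplacian of the connected undirected graph with weights $\rho_ia_{ij}+\rho_ja_{ji}$. So $e\to0$ whenever $\chi>|\Delta|/\lambda_2(\hat{\mathcal L})$. The extra factor $2$ in the denominator in [1] must be dropped, as Example 1 shows with $\rho_i=1$.

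## 5 Examples

In both examples, Assumptions 1 and 2 and condition (i) hold, and we use (4) with $Y_i=0$.

**Example 1 (The printed gain bound fails).** Take the complete graph on five nodes, so that $\lambda_2(\mathcal L)=5$. There is no control input, and

$$A=\operatorname{diag}(2,0),\quad D=\begin{bmatrix}0\\1\end{bmatrix},\quad C_1=\operatorname{diag}(0,1),\quad C_2=\dots=C_5=I_2 .$$

Then $A_i=A$. Choose $K_i=\operatorname{diag}(3,1)$ and $P_i=\frac12I_2$. This gives $\Lambda_1=N_1=\operatorname{diag}(2,-1)$ and $\Lambda_i=N_i=-I_2$ for $i\ge2$. So $S=\operatorname{diag}(-2,-5)$, and (5) holds.

The two state coordinates decouple. Let $\ell=(2,-1,-1,-1,-1)^\top$. The matrix $\Lambda+\Lambda_P^\top S^{-1}\Lambda_P$ used in [1] splits into

$$\operatorname{diag}(\ell)-\tfrac12\ell\ell^\top\qquad\text{and}\qquad -I_5-\tfrac15\mathbf 1_5\mathbf 1_5^\top .$$

On vectors $(a,b,b,b,b)$, the first block acts by $(a,b)\mapsto(4b,\,a-3b)$, with eigenvalues $1$ and $-4$. On their orthogonal complement, it is $-I$. The second block has norm $2$. The bound in [1] therefore reads $\chi>2/5$.

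Now take $\chi=1/2$. The first coordinates of the errors evolve with the matrix $\operatorname{diag}(\ell)-\mathcal L$, which annihilates $(2,1,1,1,1)^\top$. So the error need not converge. The same computation with the opposite sign gives $|\Delta|=5$, and (6) reads $\chi>1/2$.

**Example 2 (Condition (ii) is not necessary).** Two nodes joined by an edge observe the system

$$\dot x^1=x^2,\qquad \dot x^2=-x^1+u,\qquad \dot x^3=w .$$

Node 1 knows $u$ and measures $x^3$. Node 2 does not know $u$ and measures $(x^2,x^3)$. With $b_1,b_2,b_3$ the standard basis, we have

$$\bar B_1=C_1^\top=b_3,\qquad \bar B_2=C_2^\top=[\,b_2\ \ b_3\,],\qquad A_1=A,\qquad A_2=b_1b_2^\top .$$

Hence $\mathscr{UD}(C_1,A_1)=\operatorname{span}\{b_1,b_2\}$ and $\mathscr{UD}(C_2,A_2)=\operatorname{span}\{b_1\}$, so (ii) fails. Nevertheless, the choice

$$K_1=b_3,\qquad K_2=\begin{bmatrix}1&0\\2&0\\0&1\end{bmatrix},\qquad P_1=\begin{bmatrix}2&1&0\\1&2&0\\0&0&1\end{bmatrix},\qquad P_2=I_3$$

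gives $\Lambda_1=\operatorname{diag}(-2,2,-2)$ and $\Lambda_2=\operatorname{diag}(0,-4,-2)$. Their sum is negative definite, and $|\Delta|=8$. By Theorem 1, (2) is a DUIO for every $\chi>2$.

The example does not depend on having eigenvalues on the imaginary axis. Replacing $A$ by $A+\delta I_3$, for a small $\delta>0$, preserves both undetectable subspaces and the strict inequality (5).

## 6 Conclusions and Future Work

The convergence result of [1], with its gain bound corrected, follows from one separating hyperplane and one quadratic estimate. Its joint detectability condition is sufficient but not necessary. On connected undirected graphs, an observer of the form (2) exists exactly when the local rank conditions hold and there is no common undetectable eigenpair. Under this weaker condition, our proof gives no explicit bound on the coupling gain and does not address switching graphs. These questions are left for future work.

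## Appendix: Derivation of Equation (3)

From (2), $e_i=T_ix-z_i$ and $\hat x_j-\hat x_i=e_i-e_j$. Hence

$$\dot e_i=T_i(Ax+B_iu_i+\bar B_i\acute w_i)-N_i(T_ix-e_i)-M_iB_iu_i-L_iC_ix-\chi P_i^{-1}\sum_{j=1}^Na_{ij}(e_i-e_j).$$

Collecting terms gives (3). Under (4),

$$E_i=T_iA-N_i+N_iH_iC_i-(K_i+N_iH_i)C_i=0 .$$
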